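\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\bh}{\mathbf h}
\newcommand{\eps}{\varepsilon}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\vpara}[1]{\medskip\noindent\textbf{#1 }}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf When Triadic Balance Creates Factions\\ in Signed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balance theory is a statement about triangles, whereas latent space models for signed networks encode it through node variables that split the network into two camps. We determine when the first produces the second. Edges are drawn from a latent space model with a bounded positive kernel, at density of order $\sqrt{\lambda/n}$. Signs are drawn from the Gibbs distribution that rewards balanced triangles with a fixed strength. No node has a sign preference, and the network is population-level balanced for every $\lambda$. We prove that there is a sharp threshold $\lambda_c$. Below it, the signs are asymptotically uncorrelated with every split of the nodes. Above it, for all but countably many $\lambda$, the signed adjacency matrix is close in cut norm to the mean of a latent polar model, which we identify by a variational problem. Polarization appears with a jump, and it is carried by one or more blocs, each made of two factions. On an Erd\H{o}s--R\'enyi graph with every triangle balanced, $\lambda_c\approx2.754$, and the fraction of frustrated edges falls there from $50\%$ to about $5.8\%$. For Erd\H{o}s--R\'enyi graphs we also find the limit of the maximum likelihood estimator of bounded polar variables.
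\end{abstract}

\section{Introduction}

A signed network records which ties are friendly and which are hostile. The main principle used to interpret such data is balance theory (Heider 1946; Cartwright and Harary 1956), according to which people prefer triangles whose three signs have a positive product. Harary (1953) proved that a complete network in which every triangle is balanced consists of at most two factions, friendly within and hostile between. Observed networks are sparse and only partly balanced, so his theorem does not apply to them.

Tang and Zhu (2023) gave a stochastic formulation. Let $A\in\{-1,0,1\}^{n\times n}$ be a random signed adjacency matrix.

\begin{definition}[Tang and Zhu 2023]
The network is population-level balanced if, for all distinct $i,j,l$, the product $A_{ij}A_{jl}A_{li}$ has positive mean given that it is nonzero.
\end{definition}

\noindent They asked which generating mechanisms have this property, and studied models in which the signs are independent given latent node variables. Their sufficient condition on the logit of a positive sign amounts to a split of the latent space into at most two camps. This led them to attach a \emph{latent polar variable} to each node and to estimate it by maximum likelihood. Later work developed inference (Chen, Wang and Tang 2024) and community detection (Chen, Tang and Zhu 2026) in conditionally independent models.

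In a latent polar model the factions are present from the start, and balanced triangles are a consequence. Balance theory argues in the other direction. This leaves a basic question about the use of these models. If the only mechanism acting on the signs is a preference for balanced triangles, does a latent polar model describe the resulting network?

The Gibbs distribution expressing this preference has been studied by mean-field approximation and simulation, on complete graphs (Rabbani, Shirazi and Jafari 2019) and on random graphs (Masoumi et al.\ 2022). Radicchi et al.\ (2007) related its zero-temperature limit to XOR-satisfiability; see Vaccario et al.\ (2026) for a review of the area. The rigorous results closest to our question concern other regimes or other quantities. The graphon theory of exponential random graphs (Chatterjee and Diaconis 2013) treats dense networks. DeMarco, Hamm and Kahn (2013) showed that triangles generate all cycles of an Erd\H{o}s--R\'enyi graph once its density exceeds $(1+\eps)\sqrt{3\log n/(2n)}$, so that Harary's conclusion then holds exactly. At density of order $n^{-1/2}$, Kanazawa (2022) computed the real Betti numbers of the clique complex, following Linial and Peled (2016). These numbers do not describe a typical signing.

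In this paper, we answer the question at density of order $n^{-1/2}$, where an edge lies in a bounded number of triangles on average. We allow any bounded positive edge kernel and any fixed strength of the preference. The key finding is that latent polar variables emerge at a sharp threshold. Above it, apart from countably many densities, the network agrees in cut norm with a latent polar model, although no such variables were used to generate it. Below it, there are no factions, even when every triangle is balanced.

The proof starts from the cavity scheme of Aizenman, Sims and Starr (2003). It uses random pinning, as in Coja-Oghlan and Perkins (2018), and correlation inequalities, as in Dembo and Montanari (2010) and Barbier, Chan and Macris (2019). Two features need separate arguments. The triangles of a graph are not independent constraints, so we add a whole node at a time and solve an Ising model on its neighborhood. Also, every sign has mean zero, so the factions are invisible in the marginals. We recover them from four-cycles, using a random-cluster coupling and the sparse counting lemma of Conlon et al.\ (2014).

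Section~\ref{sec:model} introduces the model. Section~\ref{sec:main} states the main results, and Section~\ref{sec:est} applies them to estimation. Section~\ref{sec:disc} discusses their limits. The proofs are in the Supplemental Material.

\section{A Triadic Model for Signed Networks}\label{sec:model}

Let $(\mathcal U,P_u)$ be a standard probability space and let $B:\mathcal U^2\to(0,1]$ be symmetric and measurable. Fix $\lambda>0$ and $\theta\in(0,1]$, and put $\rho=\sqrt{\lambda/n}$. These assumptions are in force throughout.

\begin{definition}[Triadic model]\label{def:model}
Draw $u_1,\dots,u_n$ independently from $P_u$. Join each pair $ij$ independently with probability $\rho B(u_i,u_j)$, obtaining a graph $G$ with edge set $E$ and triangle set $T$. Draw $\sigma\in\{-1,1\}^E$ with probability
\[
\frac{1}{2^{|E|}Z}\prod_{t\in T}(1+\theta\sigma_t),\qquad \sigma_t=\prod_{e\in t}\sigma_e,
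\]
where $Z$ is the normalizing constant. Set $A_{ij}=\sigma_{ij}$ on $E$ and $A_{ij}=0$ elsewhere.
\end{definition}

For $\theta=\tanh\beta$ this is the exponential family with weight $\exp(\beta\sum_t\sigma_t)$. For $\theta=1$ it is uniform on the signings that balance every triangle. The law is unchanged by \emph{switching}, that is, by replacing $A_{ij}$ with $s_is_jA_{ij}$ for any $s\in\{-1,1\}^n$. Thus no node favors either sign.

\begin{proposition}\label{prop:bal}
Given $G$, every triangle satisfies $\E(\sigma_t\mid G)\ge\theta$. In particular, the triadic model is population-level balanced.
\end{proposition}

\vpara{Notation} Integrals over $\mathcal U$ are with respect to $P_u$, and we call $u_i$ the type of node $i$. Let $b=\iint B$ and $b_3=\iiint B(u,v)B(v,w)B(w,u)$. The expected number of edges is asymptotic to $N=bn^2\rho/2$. The cut norm of a matrix is $\cut Q=\max_{S,S'}|\sum_{i\in S,j\in S'}Q_{ij}|$. For $x,y\in[0,1]$ we write $x\oplus y=(x+y)/(1+xy)$. This operation is associative and commutative, and an empty sum is $0$.

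\vpara{The polarization kernel} The limit is described by a recursion. For a pair of types $(u,v)$, let $w_1,\dots,w_k$ be a Poisson process with intensity
\begin{equation}\label{eq:poi}
\lambda B(u,w)B(w,v)\,P_u(dw).
\end{equation}
Its points represent the common neighbors of two nodes. Let $\pi(u,v)$ be a symmetric measurable family of laws on $[0,1]$. Draw $x_j\sim\pi(u,w_j)$ and $x_j'\sim\pi(w_j,v)$ independently, and put $y_j=\theta x_jx_j'$. We call $\pi$ a \emph{cavity law} if $y_1\oplus\dots\oplus y_k$ has law $\pi(u,v)$ for almost every $(u,v)$. Its value is
\begin{equation}\label{eq:value}
\mathcal B(\pi)=\E\Big[\log\frac{\prod_j(1+y_j)+\prod_j(1-y_j)}{2}-\frac23\sum_j\log\Big(1+y_j\bigoplus_{i\ne j}y_i\Big)\Big],
\end{equation}
where $(u,v)$ has density $B/b$. The point mass at zero is a cavity law of value zero. Let $p(\lambda)=\sup_\pi\mathcal B(\pi)$, the supremum being over cavity laws.

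\begin{proposition}\label{prop:free}
The supremum is attained. There is a maximizer $\pi^*$ that stochastically dominates every other maximizer at almost every $(u,v)$. Moreover, $N^{-1}\log Z\to p(\lambda)$ in $L^1$, and $\sqrt\lambda\,p(\lambda)$ is a convex function of $\sqrt\lambda$.
\end{proposition}

We define the \emph{polarization kernel} $M(u,v)$ as the mean of $\pi^*(u,v)$, and put $K(u,v)=B(u,v)M(u,v)$. Let $\cD$ be the set of $\lambda$ at which $p$ is not differentiable. By convexity, $\cD$ is countable.

\section{Theoretical Results}\label{sec:main}

\subsection{Emergence of a latent polar model}

\begin{theorem}\label{thm:main}
Let $\lambda\notin\cD$. The triadic model can be coupled with independent uniform signs $s_1,\dots,s_n$, which are independent of the types and of $G$, so that
\[
\frac1N\,\Big\|A-\big(\rho\,s_is_j\,B(u_i,u_j)M(u_i,u_j)\big)_{i\ne j}\Big\|_\square\longrightarrow0\quad\text{in probability.}
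\]
\end{theorem}

The subtracted matrix is the conditional mean of a model in the class of Tang and Zhu (2023, Definition~2). Its latent space is $\mathcal U\times\{-1,1\}$, its edge probability is $\rho B$, and its logit for a positive sign is
\begin{equation}\label{eq:logit}
f_M\big((u,s),(u',s')\big)=2ss'\artanh M(u,u').
\end{equation}
So the net number of friendly ties between any two sets of nodes is predicted by this model, up to $o(N)$. The variables $s_i$ are produced by the interaction between triangles.

\subsection{The threshold and the form of the kernel}

Theorem~\ref{thm:main} describes factions only where $M>0$. The next result locates this region.

\begin{theorem}\label{thm:thr}
Let $\lambda_c=\sup\{\lambda:p(\lambda)=0\}$. Then
\[
\frac1\theta\le\lambda_c\le\frac{3b\log2}{b_3\log(1+\theta)},\qquad \cD\subset[\lambda_c,\infty),
\]
and the following statements hold.
\begin{enumerate}
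\item[(i)] If $\lambda<\lambda_c$, then $M=0$ almost everywhere, and hence $\cut A/N\to0$ in probability.
\item[(ii)] If $\lambda>\lambda_c$, then $\iint BM\ge(\lambda\theta)^{-2}$.
\item[(iii)] There are at most countably many disjoint sets $U_1,U_2,\ldots\subset\mathcal U$ of positive measure such that, almost everywhere, $M(u,v)>0$ if and only if $u$ and $v$ lie in the same $U_k$.
\end{enumerate}
\end{theorem}

The bound in (ii) does not vanish as $\lambda\downarrow\lambda_c$, so the transition is discontinuous. We call the sets $U_k$ \emph{blocs}. On each bloc, the logit \eqref{eq:logit} has almost everywhere the two-camp sign pattern of Tang and Zhu (2023, Theorem~1). Their structural assumption is therefore a consequence of the triadic mechanism, one bloc at a time.

The frustration index $L(A)$ is the least number of edges with $A_{ij}\ne s_is_j$, over all $s\in\{-1,1\}^n$.

\begin{corollary}\label{cor:fr}
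If $\lambda\notin\cD$, then $L(A)/|E|\to\frac12\big(1-b^{-1}\iint BM\big)$ in probability.
\end{corollary}

\noindent Below $\lambda_c$ the limit is $1/2$, as it is for independent fair signs.

\vpara{Example 1} Let $B\equiv1$, so that $G$ is an Erd\H{o}s--R\'enyi graph and $M$ is a constant. When every triangle is balanced, the result is explicit.

\begin{corollary}\label{cor:er}
Let $B\equiv1$ and $\theta=1$. Let $\ell_c\approx2.149$ be the positive root of $\ell(1-2q/3)=q$, where $q=1-e^{-\ell}$. Then
\[
\lambda_c=\ell_c/(1-e^{-\ell_c})^2\approx2.754\qquad\text{and}\qquad\cD\subset\{\lambda_c\}.
\]
For $\lambda>\lambda_c$, $M$ is the largest root of $M=1-e^{-\lambda M^2}$. As $\lambda\downarrow\lambda_c$, it tends to $1-e^{-\ell_c}\approx0.883$.
\end{corollary}

\noindent Factions thus appear at mean degree about $1.66\sqrt n$, and the frustrated fraction falls at once to about $0.058$. The constant $2.754$ also marks the homological transition of Linial and Peled (2016).

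\vpara{Example 2} With heterogeneous nodes, the two camps need not cover the network. Since $x\oplus y\le x+y$, the recursion gives
\begin{equation}\label{eq:sub}
M(u,v)\le\lambda\theta\int K(u,w)K(w,v)\,P_u(dw).
\end{equation}
Hence $M(u,\cdot)=0$ for almost every $u$ with $\lambda\theta\int B(u,w)P_u(dw)<1$. Nodes of low degree remain neutral. Next take two equally likely types, with $B=1$ within types and $B=\delta$ between them. If $\lambda\theta\delta<1$, then \eqref{eq:sub} gives $M(1,2)=0$. If also $\lambda>12\log2/\log(1+\theta)$, then Theorem~\ref{thm:thr} and symmetry give $M(1,1)=M(2,2)>0$. Each community splits into two factions, and the signs between communities follow neither split.

\begin{remark}
Sparser graphs have no factions either. Suppose that $n\rho\to\infty$ and $n\rho^2\to0$, so that $n$ and $|T|$ are $o(|E|)$. The law of $\sigma$ has density at most $2^{|T|}$ with respect to fair signs. Hoeffding's inequality then bounds the probability that $\cut A>\delta|E|$ by $2^{|T|+1}4^ne^{-\delta^2|E|/8}$, which tends to zero.
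\end{remark}

\section{Model Estimation}\label{sec:est}

Suppose that an analyst fits the polar model with logit $v_iv_j$ to a network generated by the triadic model. Following Tang and Zhu (2023), let $\hat v$ be a global maximizer of
\[
\mathcal L(v)=\sum_{ij\in E}\Big\{\tfrac12A_{ij}v_iv_j-\log\big(2\cosh\tfrac12v_iv_j\big)\Big\}
\quad\text{subject to }\max_iv_i^2\le C_v.
\]
This likelihood is misspecified, because the signs are not conditionally independent. Nevertheless the estimator has a simple limit.

\begin{corollary}\label{cor:mle}
Let $B\equiv1$ and $\lambda\notin\cD$. Put $\nu=2\artanh M$ and fix $C_v\ge\nu$. With $s$ as in Theorem~\ref{thm:main},
\[
n^{-2}\|\hat v\hat v^\top-\nu ss^\top\|_F^2\to0\quad\text{in probability.}
\]
\end{corollary}

Above the threshold, the signs of $\hat v$ recover the factions up to a global sign and $o(n)$ errors. Below it, $\|\hat v\|^2/n\to0$. By Proposition~\ref{prop:bal}, a fitted polarity near zero is therefore compatible with arbitrarily strong balance.

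\section{Discussion}\label{sec:disc}

In the regime studied here, a preference for balanced triangles yields a nontrivial latent polar model only when triangles overlap sufficiently. The agreement is in cut norm. We do not claim that the two models are close in total variation, or that they give the same proportion of balanced triangles.

Some questions remain. For $\theta<1$ the threshold is given by a variational problem, and we do not know whether $\cD$ can contain more than one point when $B$ is constant. We do not describe the network at points of $\cD$, where phases may coexist. Finally, the proof uses the positivity of $B$. A kernel that vanishes on distant pairs may allow signings that are balanced locally but twisted around holes in the latent space.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
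\bigskip
\begin{center}{\Large\bf Supplemental Material}\end{center}

\section{Preliminaries}

\vpara{Correlation inequalities} A \emph{ferromagnet} is a law on finitely many signs that is proportional to $\prod_\alpha(1+J_\alpha\sigma_\alpha)$. Here $\sigma_\alpha$ is the product of the signs in a set $\alpha$, and $J_\alpha\in[0,1]$. Its partition function is the mean of this weight under fair signs. Write $\av{\cdot}$ for expectation in a ferromagnet. The Griffiths inequalities (Kelly and Sherman 1968) state that
\begin{equation}\label{eq:gks}
\av{\sigma_\alpha}\ge0,\qquad\av{\sigma_\alpha\sigma_{\alpha'}}\ge\av{\sigma_\alpha}\av{\sigma_{\alpha'}}.
\end{equation}
Consequently every moment $\av{\sigma_\alpha}$ is nondecreasing in every coefficient. Inserting a factor $1+J\sigma_\alpha$ multiplies the partition function by $1+J\av{\sigma_\alpha}\in[1,2]$.

\begin{proof}[Proof of Proposition~\ref{prop:bal}]
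Let $a\ge0$ be the mean of $\sigma_t$ when the factor of $t$ is deleted. Then $\av{\sigma_t}=\theta\oplus a\ge\theta$.
\end{proof}

For $\bh\in[0,\infty]^E$, insert the factors $1+\zeta_e\sigma_e$, where $\zeta_e=\tanh h_e$. Let $F(\bh)$ be the logarithm of the partition function. An edge with $h_e=\infty$ is \emph{pinned}. For a constant field $h$ we write $F(h)$, $\av\cdot_h$ and $\zeta$. Thus $F(0)=\log Z$, and $0\le F(\bh)\le|T|\log2$.

\vpara{The local limit} Define a random tree $\cT_{uv}$ of edges and triangles. Its root $o$ is an edge of type $(u,v)$. An edge of type $(u,v)$ has one child triangle for each point $w$ of the process \eqref{eq:poi}. This triangle has two child edges, of types $(u,w)$ and $(w,v)$. The subtree below a child edge is its \emph{branch}. Let $\cT$ be the tree whose root type has density $B/b$.

The edge--triangle incidence graph of $G$, rooted at a uniform edge, converges locally in probability to $\cT$. More precisely, take boundedly many pairs of nodes that form no triangle, and condition on their types and on their being edges. Their depth-$R$ neighborhoods converge in total variation to those of independent trees $\cT_{uv}$, and their sizes have bounded moments of all orders. This follows by the usual exploration. A new node of type $w$ is adjacent to both ends of an explored edge with probability $(\lambda/n)B(u,w)B(w,v)$. It is adjacent to three explored nodes with probability $O(n^{-3/2})$, and any further pair of explored nodes is an edge with probability $O(\rho)$.

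Give the edges of $\cT$ and $G$ independent uniform labels, which remove automorphisms, and do not regard the types as part of the labeled tree. A random assignment of numbers to the tree is \emph{invariant} if its conditional law given the labeled tree does not depend on the root. Equivalently, the decorated tree is unimodular (Aldous and Lyons 2007). Local limits of decorated finite graphs are invariant. For invariant quantities define the average per edge by
\[
\Av\Big[\sum_ea_e+\sum_ta_t+\sum_{t}\sum_{e\in t}a_{et}\Big]=\E\Big[a_o+\frac13\sum_{t\ni o}a_t+\sum_{t\ni o}a_{ot}\Big].
\]
By the mass transport principle, the terms $a_{et}$ may be grouped by edge or by triangle without changing this average.

A \emph{rule} is an invariant assignment $m_e\in[0,1]$ that is a function of the labeled tree. To copy it to $G$, take the conditional mean of $m_o$ given the depth-$R$ neighborhood of $o$, and evaluate it at the neighborhood of $e$. Call the result $\hat m_e$, with $\hat m_e=0$ if that neighborhood is not a tree. We let $R\to\infty$ so slowly that averages of continuous local functions of $\hat m$ converge to their values on the tree.

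\section{The Bethe Functional}

Attach two numbers $x_{et},y_{et}\in[0,1]$ to each incidence $e\in t$. Define
\begin{gather*}
X_{et}(y)=\zeta_e\oplus\bigoplus_{t'\ni e,\;t'\ne t}y_{et'},\qquad Y_{et}(x)=\theta\prod_{f\in t\setminus e}x_{ft},\qquad c(x,y)=\log(1+xy),\\
V_e(y)=\log\Big\{\frac12\sum_{\sigma=\pm1}(1+\zeta_e\sigma)\prod_{t\ni e}(1+y_{et}\sigma)\Big\},\qquad L_t(x)=\log\Big(1+\theta\prod_{e\in t}x_{et}\Big).
\end{gather*}
A \emph{solution} at field $h\in[0,\infty)$ is an invariant assignment on $\cT$ with $x=X(y)$ and $y=Y(x)$. Its \emph{marginals} are $m_e=\zeta\oplus\bigoplus_{t\ni e}y_{et}$, so $m_e=x_{et}\oplus y_{et}$ for every $t\ni e$. Put
\[
\Phi_h(x,y)=\Av\Big[\sum_eV_e+\sum_tL_t-\sum_t\sum_{e\in t}c(x_{et},y_{et})\Big].
\]
At a solution $c(x_{et},y_{et})=L_t$, so $\Phi_h=\Av[\sum V_e-2\sum L_t]$. The laws of solutions form a compact set, and $\Phi_h$ is continuous. Let $p_h$ be its maximum over solutions.

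\begin{lemma}\label{lem:top}
For each $h\ge0$, there is a maximizing solution that is a function of the labeled tree and almost surely dominates every maximizing solution.
\end{lemma}

\begin{proof}
As a function of one coordinate $y_{et}$, the term $V_e$ equals $c(X_{et}(y),y_{et})$ plus a constant. Likewise $L_t=c(x_{et},Y_{et}(x))$. The maps $X,Y$ are nondecreasing, and $\partial^2c/\partial x\partial y>0$.

Suppose that $x\le X(y)$ and $y\le Y(x)$. Replace $y$ by $Y(x)$, raising the coordinates at each edge one at a time. At each step $X_{et}\ge x_{et}$, so $V_e$ gains at least as much as $c(x_{et},y_{et})$. Thus $\Phi_h$ does not decrease, and the two inequalities persist. The same holds on replacing $x$ by $X(y)$. Alternating these updates gives, in the limit, a solution above $(x,y)$ whose value is at least $\Phi_h(x,y)$. If both inequalities are reversed, we similarly obtain a solution below $(x,y)$ whose value is at least $\Phi_h(x,y)$. Koehler (2019) used monotone iteration in this way for Ising models.

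Now let $(x,y)$ and $(x',y')$ be solutions, conditionally independent given the tree. We claim that
\begin{equation}\label{eq:super}
\Phi_h(x\vee x',y\vee y')+\Phi_h(x\wedge x',y\wedge y')\ge\Phi_h(x,y)+\Phi_h(x',y').
\end{equation}
At an incidence, put $r=c(x,y')+c(x',y)-c(x,y)-c(x',y')$. Passing to the maximum and minimum increases the sum of the two $c$ terms by $r^+$. Also, $r>0$ exactly when $(x-x')(y-y')<0$.

At an edge $e$, the corresponding gain is $[V_e(y\vee y')-V_e(y)]-[V_e(y')-V_e(y\wedge y')]$. Raise the coordinates with $y'_{et}>y_{et}$ one at a time, in parallel from $y$ and from $y\wedge y'$. At the step for $t$, the two values $X^{(1)},X^{(2)}$ of $X_{et}$ satisfy
\[
X^{(1)}\ge x_{et},\qquad X^{(2)}\le x'_{et},\qquad X^{(1)}\ge X^{(2)}.
\]
The function $a\mapsto c(a,y'_{et})-c(a,y_{et})$ is increasing, so this step gains at least $r^+$. The same argument for $L_t$ gains at least $r^+$ at each incidence with $x'_{et}>x_{et}$. Every incidence with $r>0$ is of one of these two kinds, which proves \eqref{eq:super}.

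The maximum of two solutions satisfies $x\le X(y)$ and $y\le Y(x)$, and their minimum satisfies the reverse inequalities. Hence, if both are maximizers, some maximizer lies above both. Choose a maximizer with the largest value of $\E\sum_{t\ni o}x_{ot}$. It must dominate every conditionally independent maximizer, including a copy of itself. It is therefore a function of the tree.
\end{proof}

Let $I(m)$ be the Kullback--Leibler divergence of a sign with mean $m$ from a fair sign. Define
\[
\psi_\theta(m_1,m_2,m_3)=\max_\mu\big\{\E_\mu\log(1+\theta\sigma_1\sigma_2\sigma_3)-\mathrm{KL}(\mu\,\|\,\text{fair})\big\}+\sum_{i=1}^3I(m_i),
\]
where $\mu$ ranges over the laws of three signs with means $m_1,m_2,m_3$. Put $\Psi(m)=\sum_t\psi_\theta((m_e)_{e\in t})-\sum_eI(m_e)$.

\begin{lemma}\label{lem:low}
For every finite graph, every $m\in[0,1]^E$ and every $\bh\in[0,\infty)^E$,
\[
F(\bh)\ge\Psi(m)+\sum_e(h_em_e-\log\cosh h_e).
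\]
For a solution with marginals $m$, we have $\Phi_h=\Av\Psi(m)+h\,\E m_o-\log\cosh h$.
\end{lemma}

A bound of this kind is stated by Ruozzi (2013), through graph covers. We give a direct proof that cuts one incidence at a time, in the spirit of Straszak and Vishnoi (2019).

\begin{proof}
To cut an incidence $e\in t$, replace $\sigma_e$ in the factor of $t$ by a new sign $\sigma'$. In the resulting ferromagnet let $Z_0$ be the partition function, and put $a=\av{\sigma_e}$, $a'=\av{\sigma'}$ and $w=\av{\sigma_e\sigma'}\ge aa'$. The partition function before the cut was $Z_0(1+w)$. Inserting $(1+y\sigma_e)(1+x\sigma')$ after the cut gives $Z_1=Z_0(1+ya+xa'+xyw)$. Therefore
\[
(1+xy)Z_0(1+w)-Z_1=Z_0(w+xy-ya-xa')\ge Z_0(a-x)(a'-y).
\]
The set $\{x\oplus y=m_e\}$ is a path from $(0,m_e)$ to $(m_e,0)$. If the last product is negative at both ends, then $a-x$ changes sign along the path. So we can choose a point at which the product is nonnegative. Cutting all incidences in turn yields
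\[
F(\bh)\ge\sum V_e(y)+\sum L_t(x)-\sum c(x_{et},y_{et}),\qquad\text{with }x_{et}\oplus y_{et}=m_e.
\]
Let $\E_m$ refer to a sign of mean $m$. The Gibbs variational principle gives
\begin{align*}
V_e&\ge h_em_e-\log\cosh h_e-I(m_e)+\sum_{t\ni e}\E_{m_e}\log(1+y_{et}\sigma),\\
L_t&\ge\psi_\theta((m_e)_{e\in t})+\sum_{e\in t}\big\{\E_{m_e}\log(1+x_{et}\sigma)-I(m_e)\big\}.
\end{align*}
Add these, using $(1+x\sigma)(1+y\sigma)=(1+xy)(1+m\sigma)$ and $\E_m\log(1+m\sigma)=I(m)$. This proves the first claim. At a solution, the Gibbs laws defining $V_e$ and $L_t$ have means $m_e$. Both displayed inequalities are then equalities, which proves the second claim.
\end{proof}

Suppose that the marginals $m$ of a solution form a rule. Then, simultaneously for all finite $\bh\ge0$,
\begin{equation}\label{eq:LB}
F(\bh)\ge N\Av\Psi(m)+\sum_e(h_e\hat m_e-\log\cosh h_e)-o(N),
\end{equation}
where the error is $o(N)$ in $L^1$. For $\theta<1$ this follows from Lemma~\ref{lem:low} and the continuity of $\psi_\theta$. For $\theta=1$, apply the lemma at $\theta'<1$ and let $\theta'\uparrow1$. Here we use that $F$ increases with $\theta$ and that $\psi_{\theta'}\ge\psi_1-\log\{2/(1+\theta')\}$.

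\section{The Cavity Equations}

Fix $h>0$ and $\eta\in(0,1)$. Pin a random set $S$ that contains each edge independently with probability $\eta$, and give the other edges field $h$. Let $\Delta_i$ and $\Delta_e$ be the decreases in $F$ when node $i$ or edge $e$ is deleted, together with its triangles. Let $m_f(H)$ be the mean of $\sigma_f$ on the subgraph $H$. Let $x_{et}$ be the mean of $\sigma_e$ on $G$ when only the factor of $t$ is deleted, and put $y=Y(x)$. We write $\approx$ when the absolute errors, summed over all edges or incidences, have expectation $o(N)$.

\begin{lemma}\label{lem:cav}
For fixed $h,\eta$ and any $\rho$ with $n\rho^2\to\lambda$, we have $x_{et}\approx X_{et}(y)$,
\begin{gather}
m_e(G)\approx\zeta_e\oplus\bigoplus_{t=\{e,f,f'\}}\theta\,m_f(G-e)\,m_{f'}(G-e),\label{eq:bp}\\
\E\Big[\sum_i\Delta_i-\frac12\sum_e\Delta_e\Big]=\frac32\,\E\Big[\sum_eV_e-2\sum_tL_t\Big]+o(N).\label{eq:ass}
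\end{gather}
\end{lemma}

\begin{proof}
Fix a node $i$. Its \emph{link} is the graph induced on its neighbors. For an edge $f$ of the link, write $m_f=m_f(G-i)$. Let $m_f^+\ge m_f$ be the mean on $G-i$ when all other link edges are also pinned.

\emph{Step 1: pinning the link has a negligible effect.} We show that
\begin{equation}\label{eq:pin}
\E\sum_{f\in\text{link}}(m_f^+-m_f)=o(\sqrt n).
\end{equation}
Let $\mathcal A$ be the event that every $k$ nodes of the link span at most $Dk$ edges, where $D\ge3e^2\lambda+2$ is a fixed integer. With high probability $i$ has at most $2n\rho$ neighbors. In that case the expected number of violating $k$-sets is at most
\[
\Big(\frac{2en\rho}k\Big)^k\Big(\frac{ek\rho}{2D}\Big)^{Dk}=\Big\{\frac{e^2n\rho^2}{D}\Big(\frac{ek\rho}{2D}\Big)^{D-1}\Big\}^k.
\]
The expression in braces is at most $1/2$ for $k\le2n\rho$, and tends to zero for fixed $k$. So $\mathcal A$ has probability tending to one. The number of link edges has second moment $O(n)$, so we may restrict to $\mathcal A$.

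Condition on the types and on the graph $G-i$, whose degrees may be assumed to be at most $2n\rho$. Condition also on a given edge $f=jl$ lying in the link, an event of probability at most $\rho^2$. The other neighbors of $i$ form a set $W$ containing each node independently with probability at most $\rho$. Let $\Lambda(W)$ be the set of edges other than $f$ induced on $W\cup\{j,l\}$. On $\mathcal A$, the law of $S\cup\Lambda(W)$ has density
\[
q(S)=\E_W\big[1_{\mathcal A}\,1\{\Lambda(W)\subset S\}\,\eta^{-|\Lambda(W)|}\big]
\]
with respect to the law of $S$. Therefore $\E[1_{\mathcal A}(m_f^+-m_f)]=\mathrm{Cov}(q,m_f)\le(\Var q)^{1/2}$. For an independent copy $W'$, with corresponding event $\mathcal A'$,
\[
\Var q=\E\big[1_{\mathcal A}1_{\mathcal A'}\big(\eta^{-|\Lambda(W\cap W')|}-1\big)\big].
\]
On $\mathcal A$ we have $|\Lambda(W\cap W')|\le D(|W\cap W'|+2)$. The size $|W\cap W'|$ is dominated by a $\mathrm{Bin}(n,\rho^2)$ variable, whose exponential moments are bounded. Moreover, $\Lambda(W\cap W')$ is nonempty with probability at most $4n\rho^3+n^2\rho^5=o(1)$. By Cauchy--Schwarz, $\Var q=o(1)$ uniformly. Summing over $f$ proves \eqref{eq:pin}.

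\emph{Step 2: an Ising model on the link.} For $z\in[0,1]$ and adjacent link nodes $j,l$, consider the equations
\begin{equation}\label{eq:link}
a_{j\to l}=\zeta_{ij}\oplus\bigoplus_{j'\ne l}z\theta\,m_{jj'}\,a_{j'\to j},
\end{equation}
where $j'$ runs over the link neighbors of $j$. On $[\tanh h,1]$, this map contracts the supremum norm of $\log a$ by a factor $e^{-2h}$. This is clear if $ij$ is pinned. Otherwise write the output as $\tanh H$, where $H=h+\sum\xi_{j'}$ and $\tanh\xi_{j'}=z\theta m_{jj'}a_{j'\to j}$. The logarithmic partial derivatives are nonnegative, and their sum is
\[
\frac{\sum\sinh2\xi_{j'}}{\sinh2H}\le\frac{\sinh(2H-2h)}{\sinh2H}\le e^{-2h}.
\]
Boundary values follow by continuity. Hence \eqref{eq:link} has a unique solution, which is Lipschitz in $z$.

\emph{Step 3: local independence.} Let $G_z$ be the system in which the triangles at $i$ have coefficient $z\theta$. Fix a neighbor $j$ of $i$ and put $e=ij$. We claim that in $G_z-e$ the signs $\sigma_{il},\sigma_{jl}$, with $l$ ranging over the link neighbors of $j$, are nearly independent, with means $a_{l\to j}$ and $m_{jl}$. Precisely, the total variation errors summed over $j$ have expectation $o(\sqrt n)$, uniformly in $z$.

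Let $\Gamma$ be the set of link edges having an endpoint at link distance less than $R$ from $j$. Suppose that $\Gamma$ is a tree. By \eqref{eq:gks}, each moment of the signs in question lies between its values in two systems. The lower system deletes the triangles at $i$ whose link edge is outside $\Gamma$. The upper system pins the link edges outside $\Gamma$, and pins $il$ whenever $l$ is at link distance at least $R$ from $j$.

In either system, consider the law of $(\sigma_f)_{f\in\Gamma}$ before the factors at $i$ are inserted. For $\alpha\subset\Gamma$, \eqref{eq:gks} gives $\av{\sigma_\alpha}\ge\prod_{f\in\alpha}m_f$. Pinning the edges of $\Gamma$ successively gives
\[
\sum_{\alpha\subset\Gamma}\av{\sigma_\alpha}=\Big\langle\prod_{f\in\Gamma}(1+\sigma_f)\Big\rangle\le\prod_{f\in\Gamma}(1+m_f^+).
\]
So this law is within $2^{|\Gamma|}\sum_{f\in\Gamma}(m_f^+-m_f)$, in total variation, of the product law with means $m_f$. The weights still to be inserted are at most $C^{|\Gamma|}$ and their normalizers are at least one. Replacing the law by the product law therefore changes moments by at most $C^{|\Gamma|}\sum_{f\in\Gamma}(m_f^+-m_f)$, for an absolute constant $C$.

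Under the product law, the signs $\sigma_{jl}$ are independent of everything else. Summing out the other link signs leaves independent Ising models on the subtrees rooted at the nodes $l$. Their couplings are $z\theta m_f$, and their boundary conditions are free or plus. Their root means are iterates of \eqref{eq:link}, so they are within $O(e^{-2hR})$ of $a_{l\to j}$.

Restrict to those $j$ whose link ball of radius $2R$ is a tree with at most $D'$ edges. Each $f$ then belongs to boundedly many sets $\Gamma$. Apply \eqref{eq:pin}, and let $n$, then $D'$, then $R$ tend to infinity. This proves the claim.

\emph{Step 4: conclusions.} Inserting $e$ and its triangles involves only $\sigma_e$ and the signs in Step~3. We may thus compute with their product law. The errors are uniformly integrable, because the number of triangles at $e$ has bounded moments. For $z=1$ and $t=ijl$ we obtain
\[
x_{il,t}\approx a_{l\to j},\qquad x_{jl,t}\approx m_{jl},\qquad x_{ij,t}\approx a_{j\to l},\qquad\Delta_e\approx V_e.
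\]
The same computation gives $x\approx X(y)$ and \eqref{eq:bp}.

For general $z$, the mean of $\sigma_t$ with its own factor deleted is approximately $g_{jl}=m_{jl}a_{j\to l}a_{l\to j}$. Hence $\frac d{dz}F(G_z)$ equals $\sum_{jl}\theta g_{jl}/(1+z\theta g_{jl})$, up to an error of expectation $o(\sqrt n)$. This sum is the derivative of
\[
\varphi(z)=\sum_j\log\Big\{\frac12\sum_{\sigma=\pm1}(1+\zeta_{ij}\sigma)\prod_l(1+z\theta m_{jl}a_{l\to j}\sigma)\Big\}-\sum_{jl}\log(1+z\theta g_{jl}),
\]
because the partial derivatives in $a$ vanish by \eqref{eq:link}. Since $\varphi(0)=0$ and $F(G_0)=F(G-i)$, we get
\[
\E\Big|\Delta_i-\sum_{e\ni i}V_e+\sum_{t\ni i}L_t\Big|=o(\sqrt n).
\]
Summing over $i$ counts each edge twice and each triangle three times. Together with $\Delta_e\approx V_e$, this proves \eqref{eq:ass}.
\end{proof}

\begin{lemma}\label{lem:free}
For each $h\ge0$, without pins, $F(h)/N\to p_h$ in $L^1$. Moreover $p_h\to p_0$ as $h\downarrow0$.
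\end{lemma}

\begin{proof}
Let $h>0$. Let $g_n$ be the expected value of $F$ with pins, for $n$ nodes and $\rho_n=\sqrt{\lambda/n}$. Pass from $g_{n-1}$ to $g_n$ by adding a node at density $\rho_{n-1}$ and then lowering the density to $\rho_n$. The first step contributes $n^{-1}\E\sum_i\Delta_i$. For the second, we have $\rho\,\partial_\rho\E F=\E\sum_e\Delta_e$ and $\log(\rho_{n-1}/\rho_n)\sim1/(2n)$. The laws of $G$ at the densities involved differ by $o(1)$ in total variation, as their Kullback--Leibler divergence is $O(\rho_n)$. Also $\sum_e\Delta_e\le3|T|\log2$ has second moment $O(N^2)$. By \eqref{eq:ass},
\[
g_n-g_{n-1}=\frac3{2n}\Big\{\E\Big[\sum V_e-2\sum L_t\Big]+o(N)\Big\}.
\]
By Lemma~\ref{lem:cav}, every subsequential local limit of $(x,y)$, as $n\to\infty$ and then $\eta\to0$, is a solution at field $h$. So the expression in braces is at most $N(p_h+\delta_\eta+o(1))$, where $\delta_\eta\to0$. Sum over $n$, using that $N$ is proportional to $n^{3/2}$. Removing the pins decreases $F$, so $\limsup\E F(h)/N\le p_h$.

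Limits of solutions as $h\downarrow0$ are solutions at field zero. Hence $\limsup_{h\downarrow0}p_h\le p_0$. Since $F(0)\le F(h)$, the upper bound also holds at $h=0$.

Finally, Lemmas~\ref{lem:top} and~\ref{lem:low} and inequality \eqref{eq:LB} give $F(h)\ge Np_h-o(N)$ for every $h\ge0$. The two bounds imply convergence in $L^1$. They also imply $p_h\ge p_0$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:free} and Theorem~\ref{thm:thr}}

Let $m^*$ be the marginals of the largest maximizer at field zero, and let $\hat m$ be their copy on $G$. Put $M(u,v)=\E m_o^*(\cT_{uv})$ and $K=BM$; we will check that this agrees with Section~\ref{sec:model}. Let $m_e(h)=\av{\sigma_e}_h$. We identify functions on $E$ with symmetric matrices that vanish off $E$, and write $K$ also for the matrix $(K(u_i,u_j))_{i\ne j}$.

From now on, $\eps$ denotes a nonnegative random quantity, changing from line to line, with $\lim_{h\downarrow0}\limsup_n\E\eps=0$.

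\begin{lemma}\label{lem:id}
We have $\cut{\hat m-\rho K}=o(N)$ in $L^1$, and
\begin{gather}
\sup_{w\in[-1,1]^E}\log\Big\langle\exp\Big\{h\sum_ew_e(\sigma_e-\hat m_e)\Big\}\Big\rangle_h\le\eps hN,\label{eq:mgf}\\
\sum_e|m_e(h)-\hat m_e|+\sum_e\sum_{f\sim e}|m_f(h;G-e)-\hat m_f(G-e)|\le\eps N.\label{eq:l1}
\end{gather}
Here $f\sim e$ means that $f\ne e$ and the two edges share a triangle. Inequality \eqref{eq:l1} also holds with pins of density $\eta=h^2$.
\end{lemma}

\begin{proof}
Let $m^h$ be the marginals of the largest maximizer at field $h$. By \eqref{eq:LB} at zero field, $\Av\Psi(m^h)\le p_0$. Thus $p_h\le p_0+h\E m_o^h$. Subsequential limits of these maximizers as $h\downarrow0$ are maximizers at field zero, so $\limsup_{h\downarrow0}\E m_o^h\le\E m_o^*$. It follows that
\[
F(2h)-F(0)\le2h\sum_e\hat m_e+\eps hN.
\]
By \eqref{eq:LB}, uniformly for $\bh\in[0,2h]^E$, we also have $F(\bh)-F(0)\ge\sum h_e\hat m_e-\eps hN$. The function $F(\bh)+\sum\log\cosh h_e$ has nonnegative second derivatives, by \eqref{eq:gks}. Hence $F(\bh)+F(2h-\bh)\le F(0)+F(2h)+O(h^2|E|)$. These three bounds give
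\[
\sup_{\bh\in[0,2h]^E}\Big|F(\bh)-F(0)-\sum_eh_e\hat m_e\Big|\le\eps hN.
\]
Since $\log\av{\exp(h\sum w_e\sigma_e)}_h=F(h+hw)-F(h)+O(h^2|E|)$, this proves \eqref{eq:mgf}.

Jensen's inequality, with $w_e$ the sign of $m_e(h)-\hat m_e$, bounds the first sum in \eqref{eq:l1}. Pins of density $h^2$ change $F$ by at most $|S|\log2\le\eps hN$, so the same argument applies with them. For the second sum, change variables from $G$ to $H=G-e$. Given the types, the probability of $H+e$ is at most $2\rho$ times that of $H$. Outside an exponentially unlikely event, at most $4n\rho$ missing edges $e$ complete a triangle with a given $f$. So the expectation of the second sum is at most $8\lambda$ times that of the first, plus $o(N)$.

For the cut norm bound, it suffices to fix the depth $R$ in the definition of $\hat m$, with the corresponding kernel $K_R$, and let $R\to\infty$ afterwards. Put $Q=\hat m-\rho K_R$. For six distinct nodes, expand the product of the entries of $Q$ around a six-cycle. By the asymptotic independence of the neighborhoods, the terms cancel, and the expectation is $o(\rho^6)$. Closed six-step walks on fewer nodes contribute $O(n(n\rho)^3+(n\rho)^5)$. Thus $\E\operatorname{tr}Q^6=o((n\rho)^6)$, and $\cut Q\le n\|Q\|_{op}=o(N)$ in $L^1$.
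\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Combine \eqref{eq:bp} and \eqref{eq:l1} with $\eta=h^2$. Let $n\to\infty$ and then $h\downarrow0$. The neighborhood of $f$ in $G-e$ converges to the branch $\cT_f$, so almost surely
\begin{equation}\label{eq:rec}
m^*(\cT)=\bigoplus_{t=\{o,f,f'\}}\theta\,m^*(\cT_f)\,m^*(\cT_{f'}).
\end{equation}
The branches are independent given the types. Hence the law $\pi^*(u,v)$ of $m^*(\cT_{uv})$ is a cavity law. Let $x_{et}$ be the value of $m^*$ on the branch of $e$ away from $t$. By \eqref{eq:rec}, this defines a solution with marginals $m^*$. Its value is $\mathcal B(\pi^*)$ by \eqref{eq:value}, and it is $\Av\Psi(m^*)=p_0$ by Lemma~\ref{lem:low}.

Conversely, let $\pi$ be any cavity law. Put independent samples from $\pi$ on the edges at depth $R$ and propagate them towards the root. The resulting laws of truncated decorated trees are consistent in $R$. They define all messages directed towards the root, and the equations then define the other messages. By the Mecke formula, the three branches seen from a typical triangle are independent copies of this decorated tree, given the three types. This symmetry makes the assignment invariant, so it is a solution of value $\mathcal B(\pi)$. Thus $p(\lambda)=p_0$. Lemma~\ref{lem:top} gives the stochastic domination, and Lemma~\ref{lem:free} gives the limit of $\log Z$.

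For convexity, consider the system with field $h\ge0$ and no pins. Summing over $\sigma_e$ gives
\begin{equation}\label{eq:de}
\Delta_e(h)=\log\sum_{\mathcal I\subset\{t\ni e\}}\theta^{|\mathcal I|}\,\zeta^{\,|\mathcal I|\bmod2}\Big\langle\prod_{t\in\mathcal I}\sigma_{t\setminus e}\Big\rangle_{h,\,G-e}.
\end{equation}
Every term is nonnegative, and is nondecreasing in $G$ and $h$. Hence $\partial_\rho\E F(h)$ is nondecreasing in $\rho$. The limit $(b/2)\sqrt\lambda\,p_h$ of $n^{-3/2}\E F(h)$ is therefore convex in $\sqrt\lambda$.
\end{proof}

Derivatives of convergent convex functions converge wherever the limit is differentiable. For $\lambda\notin\cD$, it follows that $N^{-1}\E\sum_e\Delta_e(h)$, as $n\to\infty$ and then $h\downarrow0$, has the same limit as $N^{-1}\E\sum_e\Delta_e(0)$. That is,
\begin{equation}\label{eq:der}
\sum_e\{\Delta_e(h)-\Delta_e(0)\}\le\eps N.
\end{equation}

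\begin{lemma}\label{lem:c4}
If $\lambda\notin\cD$, then $\sum_C(\av{\sigma_C}_h-\av{\sigma_C}_0)\le\eps n^2$, where $C$ runs over the four-cycles of $G$.
\end{lemma}

\begin{proof}
For $e\notin E$, let $\Delta_e$ be the increase in $F$ caused by adding $e$. Changing variables in \eqref{eq:der} gives
\[
\sum_{e\notin E}B_e\{\Delta_e(h)-\Delta_e(0)\}\le\eps n^2,\qquad B_{ij}=B(u_i,u_j).
\]
Suppose that $e\notin E$ is a diagonal of $C$, and that its ends have $k$ common neighbors. By \eqref{eq:de},
\[
\Delta_e(h)-\Delta_e(0)\ge2^{-k}\theta^2(\av{\sigma_C}_h-\av{\sigma_C}_0).
\]
This proves the bound for chordless cycles that have a diagonal with $k\le1/\delta$ and $B_e\ge\delta$, for any fixed $\delta$. Since $B>0$ and $k$ has bounded moments, the expected number of other cycles is at most $(\delta'+o(1))n^2$, where $\delta'\to0$ as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
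Write $K^{(2)}(u,v)=\int K(u,w)K(w,v)P_u(dw)$. By \eqref{eq:sub},
\[
\|K\|_2\le\lambda\theta\|K^{(2)}\|_2\le\lambda\theta\|K\|_2^2.
\]
If $K\ne0$, then $1\ge\iint K\ge\|K\|_2^2\ge(\lambda\theta)^{-2}$. In particular $p(\lambda)=0$ for $\lambda<1/\theta$. The all-positive signing gives $Z\ge2^{-|E|}(1+\theta)^{|T|}$, and $|T|/N\to\lambda b_3/(3b)$. This proves the upper bound on $\lambda_c$.

By convexity, $p=0$ on $(0,\lambda_c]$, so $\cD\subset[\lambda_c,\infty)$. For $\lambda>\lambda_c$ we have $p(\lambda)>0$. Then $K\ne0$, which proves (ii).

For $\lambda<\lambda_c$, the derivative of $p$ vanishes, so $\sum_e\Delta_e(h)\le\eps N$. If two triangles at $e$ form the four-cycle $C$, then \eqref{eq:de} and \eqref{eq:gks} give
\[
\Delta_e(h)\ge\log\Big\{1+\theta^2\prod_{f\in C}m_f(h;G-e)\Big\}.
\]
By \eqref{eq:l1}, almost surely at most one term in \eqref{eq:rec} is positive. Given the root type, the number of positive terms is Poisson, so it must be zero. Thus $M=0$. The cut norm statement in (i) follows from Theorem~\ref{thm:main}, proved below.

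By \eqref{eq:rec} and $B>0$, the kernels $M$, $K$ and $K^{(2)}$ are positive on the same set, up to null sets. Decompose $K$ into irreducible components (Bollob\'as, Janson and Riordan 2007). This gives countably many disjoint sets $U_k$ of positive measure, with $K=0$ almost everywhere outside $\bigcup U_k^2$, such that no $U_k$ splits into two sets of positive measure with $K=0$ almost everywhere between them. For almost every $u\in U_k$, the set $W=\{w:K(u,w)>0\}$ has positive measure. For almost every $v\notin W$ we have $K^{(2)}(u,v)=0$, so $K$ vanishes almost everywhere on $W\times W^c$. Hence $W=U_k$ up to a null set, proving (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We find a set of edges $J$ that carries the whole cut structure of $A$. We then show that the signs on $J$ come from two factions.

\vpara{Step 1: a coupling} We use the random-cluster representation; see Grimmett (2006), and Hiraoka and Shirai (2016) for its version on complexes. Regard triangles and single edges as vectors $\alpha\in\mathbb F_2^E$, with coefficients $J_\alpha=\theta$ and $J_\alpha=\zeta$ respectively. Expand each factor as
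\[
1+J_\alpha\sigma_\alpha=(1-J_\alpha)+2J_\alpha1\{\sigma_\alpha=1\}.
\]
This gives a random set $\omega_h$ of open constraints. Given $\omega_h$, the signing is uniform on the group
\[
\mathcal Z(\omega_h)=\{\sigma:\sigma_\alpha=1\text{ for all }\alpha\in\omega_h\}.
\]
For any set $C$ of edges, $\av{\sigma_C}_h$ is the probability that $C$ lies in the span of $\omega_h$.

Given the other constraints, $\alpha$ is open with probability $2J_\alpha/(1+J_\alpha)$ if it lies in their span, and with probability $J_\alpha$ otherwise. This probability increases with the other constraints and with $h$. By Holley's inequality, sampling the constraints sequentially from common independent uniform variables gives $\omega_0\subset\omega_h$, with both sets increasing in these variables. The set $\xi$ of triangles whose uniform variable exceeds $1-\theta$ is contained in $\omega_0$.

Let $J$ be the set of edges lying in the span of $\omega_h$. Given the two configurations, draw $\sigma^0$ and $\sigma'$ independently and uniformly from $\mathcal Z(\omega_0)$ and $\mathcal Z(\omega_h)$. The second group is a subgroup of the first. So the entrywise product $A=\sigma^0\sigma'$ has the law of the triadic model, while $\sigma'$ has the law with field $h$. Also $\sigma'=1$ on $J$.

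\vpara{Step 2: the edges outside $J$ do not contribute} Let $H=\E[\exp(h\sum_{e\notin J}\sigma'_e)\mid\omega_h]\ge1$. By \eqref{eq:mgf},
\[
\E[e^{h|J|}H\mid G]\le\exp\Big(h\sum_e\hat m_e+\eps hN\Big).
\]
Since $\E[|J|\mid G]=\sum m_e(h)$, Jensen's inequality and \eqref{eq:l1} give $\log H\le\eps hN$. Given $\omega_h$, all moments of $\sigma'$ are nonnegative. Expanding the exponential therefore gives
\[
\E\Big[\exp\Big(h\sum_{e\notin J}w_e\sigma'_e\Big)\Bigm|\omega_h\Big]\le H\qquad\text{for all }w\in[-1,1]^E.
\]
The cut norm is twice a maximum of $2\cdot4^n$ linear forms with coefficients in $[-1,1]$, and $n=o(N)$. The exponential bound for a maximum thus shows that $\cut{\sigma'1_{J^c}}$ and $\cut{\sigma^0\sigma'1_{J^c}}$ are at most $\eps N$. For the second norm we condition on $\sigma^0$ and absorb it into $w$. In the same way, \eqref{eq:mgf} gives $\cut{\sigma'-\hat m}\le\eps N$. With Lemma~\ref{lem:id}, we conclude that
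\begin{equation}\label{eq:J}
\cut{A-\sigma^01_J}+\cut{1_J-\hat m}+\cut{1_J-\rho K}\le\eps N.
\end{equation}
A four-cycle in $J$ lies in the span of $\omega_h$. If it is negative under $\sigma^0$, it does not lie in the span of $\omega_0$. By Lemma~\ref{lem:c4},
\begin{equation}\label{eq:neg}
\#\{\text{four-cycles }C\subset J:\sigma^0_C=-1\}\le\eps n^2.
\end{equation}

\vpara{Step 3: from four-cycles to a partition} A bipartite graph is $(\epsilon_0,\rho)$-regular if, between any two subsets containing at least an $\epsilon_0$ fraction of each side, its density is within $\epsilon_0\rho$ of its overall density. We use the following case of Conlon et al.\ (2014, Theorem~1.6(i)).

\begin{quote}
For every $d>0$ there are $\epsilon_0,c_0>0$ such that, for every $a>0$, if $\rho n^{2/3}\to\infty$, then the following holds with high probability. Suppose that a subgraph of the Erd\H{o}s--R\'enyi graph $G(n,\rho)$ consists of four $(\epsilon_0,\rho)$-regular pairs of density at least $d\rho$, arranged in a cycle on disjoint sets of size $n'\ge an$. Then it has at least $c_0(\rho n')^4$ four-cycles passing through the four sets.
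\end{quote}

\noindent Their statement has equal densities, to which one reduces by taking random subgraphs. It applies here because $G$ can be coupled as a subgraph of $G(n,\rho)$.

Fix a bloc $U_k$, and work with the nodes whose types lie in it. Fix a small $\gamma>0$. Choose $d\le\gamma$ so that $K<6d$ on at most a $\gamma^2$ fraction of $U_k^2$, which is possible by Theorem~\ref{thm:thr}(iii). Apply the sparse regularity lemma (Kohayakawa 1997) simultaneously to the positive and negative edges of $J$, with parameter $\min(\epsilon_0,\gamma^2)$. This gives at least $1/\gamma$ parts of equal size, apart from boundedly many leftover nodes. The number of parts has a bound that does not depend on $h$ or $n$.

Give a pair of parts the color $+$ if both graphs are regular on it and the positive edges have density at least $d\rho$. Define the color $-$ likewise. The statements that follow hold with probability tending to one as $n\to\infty$ and then $h\downarrow0$.

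The average of $K$ is at least $3d$ on all but an $O(\gamma^2)$ fraction of the pairs of parts. By \eqref{eq:J}, these pairs have $J$-density at least $2d\rho$. So all but an $O(\gamma^2)$ fraction of the pairs have a color. No cycle on four distinct parts has colors with product $-1$. Otherwise the counting lemma would give at least a fixed multiple of $(\rho n)^4=\lambda^2n^2$ negative four-cycles, contradicting \eqref{eq:neg}.

Discard an $O(\gamma)$ fraction of the parts, so that each remaining part has a colored pair with a $1-O(\gamma)$ fraction of the others. Every colored pair then lies on a colored four-cycle, so its color is unique. Two colored triangles sharing a pair have the same sign. For small $\gamma$, any six parts have a common neighbor, so any two colored triangles are joined by a chain of triangles sharing pairs. Hence all colored triangles have the same sign $\kappa$.

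Fix one part. On each neighboring part, let $s$ be $\kappa$ times the color of the pair it forms with the fixed part. Every colored pair of such parts then has color $\kappa s_is_j$. The edges of $J$ not covered by this description lie within parts, meet discarded or non-neighboring parts, lie in uncolored pairs, or have a sign of density less than $d\rho$ in their pair. The density of $G$ between sets of linear size is at most $2\rho$. Therefore
\begin{equation}\label{eq:kappa}
\sigma^0_{ij}=\kappa s_is_j\quad\text{on all but }O(\gamma)N\text{ edges of $J$ in the bloc.}
\end{equation}

\vpara{Step 4: the sign $\kappa$ is positive} Four-cycles cannot distinguish $ss^\top$ from $-ss^\top$, so we now use triangles. Call a triangle of the bloc \emph{light} if each of its edges lies in at most $D$ triangles. Let $Y$ count the light triangles that belong to $\xi$ and have all their edges in $J$. By the Harris inequality and \eqref{eq:l1},
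\[
\E[Y\mid G]\ge\theta\sum_{t\text{ light}}\prod_{e\in t}m_e(h)\ge\theta\sum_{t\text{ light}}\prod_{e\in t}\hat m_e-D\eps N.
\]
With positive probability, the root of $\cT$ has a triangle with all its types in $U_k$ and with $m^*>0$ on both branches. By \eqref{eq:rec}, all three marginals of that triangle are then positive. So for large $D$, the main term on the right is at least $2c_kN$ with high probability, where $c_k>0$. Neither $D$ nor $c_k$ depends on $\gamma$ or $h$.

Both $Y$ and $D(|\xi|+|J|)-Y$ are increasing in the uniform variables. By the Harris inequality their conditional covariance is nonnegative, so
\[
\Var(Y\mid G)\le D^2\Var(|\xi|+|J|\mid G)\le D^2\eps N^2.
\]
The last bound holds because $|\xi|$ is binomial and \eqref{eq:J} gives $\big||J|-\sum\hat m_e\big|\le\eps N$. Hence $Y\ge c_kN$ with probability tending to one.

Every triangle counted by $Y$ is positive under $\sigma^0$, since $\xi\subset\omega_0$. If $\kappa=-1$, each must contain an exceptional edge of \eqref{eq:kappa}, which gives $Y=O(D\gamma)N$. For small $\gamma$ this is impossible, so $\kappa=1$.

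\vpara{Step 5: conclusion} Apply Steps~3 and~4 to finitely many blocs that carry all but an arbitrarily small part of $\iint K$, and extend $s$ arbitrarily to the other nodes. By \eqref{eq:J}, the edges of $J$ outside these blocs are an arbitrarily small multiple of $N$ in number. Switching changes a cut norm by a factor of at most four. Thus \eqref{eq:J} and \eqref{eq:kappa} show that
\[
N^{-1}\min_s\cut{A-(\rho s_is_jK(u_i,u_j))_{i\ne j}}\to0\quad\text{in probability.}
\]
Choose a minimizing $s$, and switch both $A$ and $s$ by an independent uniform sign vector. The law of $A$ given the types and $G$ is unchanged. The new $s$ is uniform and independent of the types and of $G$. \qed

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:fr}]
For $v\in[-1,1]^n$ we have $|v^\top Qv|\le4\cut Q$. Since $K\ge0$, Theorem~\ref{thm:main} gives $\max_{v\in\{-1,1\}^n}v^\top Av=n^2\rho\iint K+o(N)$ in probability. The left side equals $2|E|-4L(A)$.
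\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:er}]
We first show that $m^*\in\{0,1\}$. At $\theta=1$ every triangle is open, so $J$ is an increasing function of the set of open edges. This set lies stochastically between independent sets of densities $\zeta$ and $2\zeta$. The union of two independent copies is therefore dominated by the set at the field $h'$ with $\tanh h'=4\zeta$. Consequently $2m_e(h)-m_e(h)^2\le m_e(h')$. By \eqref{eq:l1}, $\E m_o^*(1-m_o^*)=0$.

Since $B\equiv1$, the law $\pi^*$ does not depend on the types. It thus suffices to consider Bernoulli laws. The Bernoulli law with mean $q$ is a cavity law exactly when $q=1-e^{-\ell}$, where $\ell=\lambda q^2$. The number $k$ of nonzero $y_j$ is Poisson with mean $\ell$, so
\[
\frac{\mathcal B}{\log2}=\E(k-1)^+-\frac23\E[k1\{k\ge2\}]=\ell\Big(1-\frac{2q}3\Big)-q=:\Xi(\ell).
\]
Nonzero solutions correspond to $\lambda=\ell/(1-e^{-\ell})^2$. The derivative of this function and $\Xi'(\ell)$ both have the sign of $1-(1+2\ell)e^{-\ell}$. So both functions decrease up to the same point and then increase to infinity. As $\Xi(0)=0$, the smaller nonzero solution has negative value. The larger one has positive value exactly when $\ell>\ell_c$, and in that range it depends smoothly on $\lambda$.
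\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mle}]
The root has no triangle with positive probability, so $M<1$ and $\nu$ is finite. By Chernoff's bound, $\cut{|A|-\rho11^\top}=o(N)$ with high probability. Apply Theorem~\ref{thm:main} to the first term of $\mathcal L$. In the second term, round $v$ to a fine fixed grid and apply the bound for $|A|$ to its level sets. Uniformly over feasible $v$, this gives
\[
\mathcal L(v)=\rho\sum_{i<j}\Big\{\tfrac12Ms_is_jv_iv_j-\log\big(2\cosh\tfrac12v_iv_j\big)\Big\}+o(N)
\]
in probability. Each summand is strongly concave in $v_iv_j$ on $[-C_v,C_v]$, with maximum at $\nu s_is_j$. The vector $\sqrt\nu\,s$ is feasible and attains all these maxima. Hence $\rho\sum_{i<j}(\hat v_i\hat v_j-\nu s_is_j)^2=o(N)$ in probability.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aizenman, M., R. Sims, and S. L. Starr (2003). Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Physical Review B} 68, 214403.

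Aldous, D., and R. Lyons (2007). Processes on unimodular random networks. \emph{Electronic Journal of Probability} 12, 1454--1508.

Barbier, J., C. L. Chan, and N. Macris (2019). Concentration of multi-overlaps for random ferromagnetic spin models. arXiv:1901.06521.

Bollob\'as, B., S. Janson, and O. Riordan (2007). The phase transition in inhomogeneous random graphs. \emph{Random Structures \& Algorithms} 31, 3--122.

Cartwright, D., and F. Harary (1956). Structural balance: a generalization of Heider's theory. \emph{Psychological Review} 63, 277--293.

Chatterjee, S., and P. Diaconis (2013). Estimating and understanding exponential random graph models. \emph{Annals of Statistics} 41, 2428--2461.

Chen, X., Y. Wang, and W. Tang (2024). Nonparametric inference for balance in signed networks. arXiv:2409.06172.

Chen, Y., W. Tang, and J. Zhu (2026). Balanced stochastic block model for community detection in signed networks. arXiv:2602.14942.

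Coja-Oghlan, A., and W. Perkins (2018). Spin systems on Bethe lattices. arXiv:1808.03440.

Conlon, D., W. T. Gowers, W. Samotij, and M. Schacht (2014). On the K\L R conjecture in random graphs. \emph{Israel Journal of Mathematics} 203, 535--580.

DeMarco, B., A. Hamm, and J. Kahn (2013). On the triangle space of a random graph. \emph{Journal of Combinatorics} 4, 229--249.

Dembo, A., and A. Montanari (2010). Ising models on locally tree-like graphs. \emph{Annals of Applied Probability} 20, 565--592.

Grimmett, G. (2006). \emph{The Random-Cluster Model}. Springer.

Harary, F. (1953). On the notion of balance of a signed graph. \emph{Michigan Mathematical Journal} 2, 143--146.

Heider, F. (1946). Attitudes and cognitive organization. \emph{Journal of Psychology} 21, 107--112.

Hiraoka, Y., and T. Shirai (2016). Tutte polynomials and random-cluster models in Bernoulli cell complexes. \emph{RIMS K\^oky\^uroku Bessatsu} B59.

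Kanazawa, S. (2022). Law of large numbers for Betti numbers of homogeneous and spatially independent random simplicial complexes. \emph{Random Structures \& Algorithms} 60, 68--105.

Kelly, D. G., and S. Sherman (1968). General Griffiths' inequalities on correlations in Ising ferromagnets. \emph{Journal of Mathematical Physics} 9, 466--484.

Koehler, F. (2019). Fast convergence of belief propagation to global optima: beyond correlation decay. \emph{Advances in Neural Information Processing Systems} 32.

Kohayakawa, Y. (1997). Szemer\'edi's regularity lemma for sparse graphs. In \emph{Foundations of Computational Mathematics}, 216--230. Springer.

Linial, N., and Y. Peled (2016). On the phase transition in random simplicial complexes. \emph{Annals of Mathematics} 184, 745--773.

Masoumi, R., F. Oloomi, S. Sajjadi, A. H. Shirazi, and G. R. Jafari (2022). Modified Heider balance on Erd\H{o}s--R\'enyi networks. \emph{Physical Review E} 106, 034309.

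Rabbani, F., A. H. Shirazi, and G. R. Jafari (2019). Mean-field solution of structural balance dynamics in nonzero temperature. \emph{Physical Review E} 99, 062302.

Radicchi, F., D. Vilone, S. Yoon, and H. Meyer-Ortmanns (2007). Social balance as a satisfiability problem of computer science. \emph{Physical Review E} 75, 026106.

Ruozzi, N. (2013). Beyond log-supermodularity: lower bounds and the Bethe partition function. arXiv:1309.6859.

Straszak, D., and N. K. Vishnoi (2019). Belief propagation, Bethe approximation and polynomials. \emph{IEEE Transactions on Information Theory} 65, 4353--4363.

Tang, W., and J. Zhu (2023). Population-level balance in signed networks. arXiv:2309.00193.

Vaccario, G., P. J. G\'orski, G. Andres, M. S. Mariani, and J. A. Ho{\l}yst (2026). Structural balance in complex networks: from measurement to dynamics, emergence and implications. arXiv:2611.21963.

\endgroup
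\end{document}
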